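# Counting Koopman Eigenvalues in the Forward–Intersection Chain: Exact Filtering of Flows and the Arithmetic Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered Extended Dynamic Mode Decomposition projects the Koopman operator $K$ onto a level of the chain $\mathcal S_0=\mathcal G$, $\mathcal S_{j+1}=\mathcal S_j\cap K\mathcal S_j$, where $\mathcal G$ is an $n$-dimensional dictionary space. We ask what the intermediate levels contain when $K=K^t$ samples a flow. We work with exact intersections and assume that the Koopman semigroup is injective and weakly continuous.

For every $t$ outside a locally finite exceptional set, we prove that each observable in $\mathcal S_1$ is a finite sum of generalized Koopman eigenfunctions. These eigenfunctions need not belong to $\mathcal G$. They lie in a fixed invariant space of dimension at most $n(n+1)/2$, and this bound is attained for every $n$.

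For fixed $j\ge1$ and non-exceptional $t$, the largest possible number of distinct eigenvalues occurring in level $j$ is $n^{\beta_j+o(1)}$, where $\beta_j$ is the Katz–Tao sum–difference exponent of $(j+1)$-term progressions. The arithmetic Kakeya conjecture is therefore equivalent to the statement that, for each $\varepsilon>0$, some fixed level always carries at most $n^{1+\varepsilon}$ eigenvalues at such $t$.

For mean-zero dictionaries of weakly mixing flows, the first level is nonzero for at most $n(n-1)/2$ sampling intervals, which is also sharp. Finally, at non-exceptional intervals and under noiseless identifiable sampling, finitely many delays of a filtered level recover exactly the eigenvalues it carries.

## 1 Introduction

The Koopman Mode Decomposition describes a nonlinear system by expanding observables in eigenfunctions of a linear composition operator [1]. Extended Dynamic Mode Decomposition (EDMD) [2] estimates this operator on a finite-dimensional dictionary space $\mathcal G$. When $\mathcal G$ is not invariant, the computed eigenvalues may be unrelated to the dynamics.

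Several methods respond by shrinking $\mathcal G$. Symmetric Subspace Decomposition (SSD) [3] finds its largest invariant subspace, and with it the eigenfunctions that lie in $\mathcal G$. Tunable and principal-angle variants [4–6] retain nearly invariant subspaces. Chen, Mezić and Tang [7] instead use all levels of the forward–intersection chain
$$
\mathcal S_0:=\mathcal G,\qquad \mathcal S_{j+1}:=\mathcal S_j\cap K\mathcal S_j .
$$
They prove that every level retains the eigenfunctions in $\mathcal G$ with nonzero eigenvalue. Their theory gives no spectral meaning to the other observables in an intermediate level. For a single map, none can be expected: a linearly independent delay dictionary $g,Kg,\dots,K^{n-1}g$ has $\dim\mathcal S_j\ge n-j$, whatever the spectrum of $K$.

That dictionary, however, is tuned to the time step. When the data come from a flow, as in all three experiments of [7], the dictionary and the sampling interval are usually chosen separately. This leads to our question: *at a typical sampling interval, must an observable that survives $j$ intersections have a finite mode decomposition, and how many eigenvalues can occur?*

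Under mild assumptions on the semigroup, we show that one exact intersection already forces a finite decomposition. The number of eigenvalues can greatly exceed $n=\dim\mathcal G$, even when SSD returns nothing. Its maximum is governed by a problem in additive combinatorics: how many different common differences can the $(j+1)$-term progressions in a set of $n$ integers have?

**Contributions.** All results concern exact intersections for an injective, weakly continuous semigroup (Assumption 1).

(i) **Rigidity and a sharp dimension bound.** Outside a locally finite set of sampling intervals, all filtered levels lie in one invariant space of dimension at most $n(n+1)/2$. This is optimal for every $n$ (Theorems 1 and 2). No smoothness of the observables is needed.

(ii) **The eigenvalue count at every level.** At non-exceptional intervals, the maximal number of distinct eigenvalues in level $j$ equals the extremal function of the arithmetic Kakeya problem, up to a factor depending only on $j$ (Theorem 3). Its growth exponent is the corresponding sum–difference exponent (Corollary 2).

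(iii) **Exceptional intervals and exact recovery.** For unitary groups without point spectrum, we bound the total dimension of the first level over all sampling intervals, and show that delay dictionaries are the only extremizers (Theorem 4). In the general setting, we recover the eigenvalues of a level from noiseless, identifiable trajectory data at any non-exceptional interval (Theorem 5).

**Other related work.** The qualitative part of Theorem 1 is closest to classical results on functional equations. Finite-dimensional translation-invariant spaces consist of exponential polynomials [8], and Montel-type theorems require invariance under only a few shifts [9]. Similar conclusions hold for scalar equations with variable coefficients [10, 11]. Here we assume only that a space *meets* its translate, in a vector that may depend arbitrarily on the shift.

Sum–difference inequalities go back to Bourgain's work on Kakeya sets and were developed by Katz and Tao [12, 13]; see also [14–17]. We use the known estimates and do not improve them. Counting the leading terms of a linear space is a standard device [18], used in linear versions of additive combinatorics in [19]. Our recovery procedure ends with Hankel DMD [20]. Aliasing of Koopman eigenvalues, one source of exceptional intervals, is studied in [21].

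**Outline.** Section 2 describes the setting. Section 3 proves the structure and counting theorems. Section 4 gives the recovery algorithm, Section 5 treats two examples, and Section 6 concludes. Appendix A proves a short-time lemma.

## 2 Preliminaries

**Notation.** Calligraphic letters denote spaces, and bold letters denote coordinate vectors and matrices. We write $\sigma(\cdot)$ for the spectrum and $|B|$ for cardinality. A set $E\subset(0,\infty)$ is *locally finite* if $E\cap(0,T)$ is finite for every $T$; in particular, it omits all small $t$. An *exponential polynomial* is a finite sum $\sum_{\alpha,k}t^ke^{\alpha t}f_{\alpha,k}$ with $\alpha\in\mathbb C$ and scalar or vector coefficients.

### 2.1 Koopman Semigroups and the Chain

Let $(K^t)_{t\ge0}$ be a semigroup of linear maps on a complex vector space $\mathcal X$, with $K^0=I$. For a flow $\Phi^t$, we take $K^tf=f\circ\Phi^t$. The following assumption is in force throughout.

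**Assumption 1 (Injectivity and weak continuity).** Each $K^t$ is injective. There is a set $\mathcal X'$ of linear functionals, separating the points of $\mathcal X$, such that $t\mapsto\ell(K^tf)$ is continuous on $[0,\infty)$ for all $\ell\in\mathcal X'$ and $f\in\mathcal X$.

This covers strongly continuous Koopman groups on $L^2(\mu)$. With point evaluations as functionals, it covers continuous observables of continuous invertible flows, and real-analytic observables of forward-complete analytic vector fields on $\mathbb R^d$.

Fix a subspace $\mathcal G\subseteq\mathcal X$ with basis $\mathbf g=(g_1,\dots,g_n)^\top$. By injectivity, the chain of $K^t$ is
$$
\mathcal S_j(t)=\bigcap_{k=0}^{j}K^{kt}\mathcal G .
$$
Its dimension drops until it stabilizes, so, as in [7, Proposition 3],
$$
\mathcal S_j(t)=\mathcal S_n(t)=K^t\mathcal S_n(t)\qquad(j\ge n).\tag{1}
$$

### 2.2 Finite Mode Decompositions

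A subspace is *flow-invariant* if every $K^t$ maps it into itself. The largest such subspace of $\mathcal G$ is the *invariant core* $\mathcal V_{\max}$.

Let $\mathcal F$ be the space of observables whose orbits span a finite-dimensional space. On such a span, $t\mapsto K^t$ is a continuous matrix semigroup. Thus $K^t=e^{tL}$ on $\mathcal F$ for a generator $L$, and $e^{tL}$ is defined there for all $t\in\mathbb C$. Each $f\in\mathcal F$ has a unique finite decomposition
$$
f=\sum_\lambda P_\lambda f,
$$
where $P_\lambda f$ lies in the generalized eigenspace of $L$ for $\lambda$.

**Definition 1 (Carried eigenvalues).** A finite-dimensional subspace $\mathcal S\subseteq\mathcal F$ *carries* $\lambda$ if $P_\lambda\mathcal S\ne\{0\}$.

The carried eigenvalues form the spectrum of $L$ on the smallest flow-invariant space containing $\mathcal S$. They are true continuous-time Koopman eigenvalues, although their eigenfunctions need not lie in $\mathcal S$.

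## 3 The Spectral Content of the Filtered Levels

### 3.1 Rigidity in the Sampling Interval

Put $\mathcal G_0:=\mathcal G\cap\mathcal F$, and let $\mathcal V$ be the smallest flow-invariant space containing $\mathcal G_0$. It is finite-dimensional, but its dimension is not bounded in terms of $n$. We describe the filtered levels by curves in $\mathcal V$.

**Definition 2 (Compatible curves).** For $j\ge1$, a *$j$-curve* is an exponential polynomial $f:\mathbb C\to\mathcal V$ such that
$$
e^{ktL}f(t)\in\mathcal G_0\qquad(0\le k\le j,\ t\in\mathbb C).
$$
Let $\mathcal H_j$ be the smallest flow-invariant space containing all values of all $j$-curves, and put $\Lambda_j:=\sigma(L|_{\mathcal H_j})$.

These spaces do not depend on $t$, and $\mathcal H_1\supseteq\mathcal H_2\supseteq\dots\supseteq\mathcal V_{\max}$.

**Theorem 1 (Rigidity of the filtered levels).** *Under Assumption 1, there is a locally finite set $E\subset(0,\infty)$ such that the following hold for all $t\in(0,\infty)\setminus E$ and all $j\ge1$.*

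*(a) $\mathcal S_j(t)=\{e^{jtL}f(t): f\text{ is a }j\text{-curve}\}\subseteq\mathcal H_j$.*

*(b) The set of eigenvalues carried by $\mathcal S_j(t)$ is $\Lambda_j$.*

*(c) Every $K^t$-invariant subspace of $\mathcal H_1$ is flow-invariant. In particular, $\mathcal S_n(t)=\mathcal V_{\max}$.*

*Proof.* *Step 1 (Reduction to finite dimensions).* Let $E_0:=\{t>0:\mathcal S_1(t)\not\subseteq\mathcal F\}$. Lemma 2 in Appendix A states that, for finite-dimensional $\mathcal U,\mathcal W\subseteq\mathcal X$ and all small $\tau>0$,
$$
u\in\mathcal U,\quad K^\tau u\in\mathcal W\quad\Longrightarrow\quad u\in\mathcal F .
$$
Fix $t_0\ge0$ and let $\tau>0$ be small. If $h=K^{t_0+\tau}g$ with $g,h\in\mathcal G$, the pair $(\mathcal U,\mathcal W)=(K^{t_0}\mathcal G,\mathcal G)$ gives $K^{t_0}g\in\mathcal F$, so $h\in\mathcal F$. If $t_0>0$ and $h=K^{t_0-\tau}g$, then $K^\tau h\in K^{t_0}\mathcal G$, and the pair $(\mathcal G,K^{t_0}\mathcal G)$ gives $h\in\mathcal F$. Thus $E_0$ has no accumulation point in $[0,\infty)$.

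*Step 2 (Construction of curves).* For every $j$-curve $f$ and every $t>0$,
$$
e^{jtL}f(t)=K^{kt}e^{(j-k)tL}f(t)\in K^{kt}\mathcal G\qquad(0\le k\le j),
$$
so $e^{jtL}f(t)\in\mathcal S_j(t)$.

Conversely, let $t\notin E_0$ and $h\in\mathcal S_j(t)$. Then $h\in\mathcal F$. By injectivity, the only preimage of $h$ under $K^{kt}$ is $e^{-ktL}h$, which therefore lies in $\mathcal G_0$ for $0\le k\le j$. Hence $e^{-jtL}h$ belongs to the kernel of
$$
T_j(t):\mathcal V\to(\mathcal V/\mathcal G_0)^{j+1},\qquad v\mapsto\bigl(e^{ktL}v+\mathcal G_0\bigr)_{k=0}^j .
$$
In fixed bases, the entries of $T_j(t)$ are exponential polynomials. Let $\Delta_j$ be a largest minor that is not identically zero, with $\Delta_j=1$ if $T_j\equiv0$. Cramer's rule gives exponential polynomial vectors that form a basis of $\ker T_j(t)$ whenever $\Delta_j(t)\ne0$. By continuity they lie in the kernel for every $t$, so they are $j$-curves. This proves (a) outside $E_0$ and the zeros of $\Delta_j$.

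By (1) and analytic continuation, every $n$-curve is a $j$-curve for all $j>n$. Statements (a) and (b) for $j>n$ therefore follow from the case $j=n$.

*Step 3 (The exceptional set).* For each $j\le n$ and $\lambda\in\Lambda_j$, choose a $j$-curve $f$ with $P_\lambda f\not\equiv0$. One exists, since otherwise $\mathcal H_j\subseteq\ker P_\lambda$. Let $E$ consist of $E_0$ and the positive zeros of

- the minors $\Delta_1,\dots,\Delta_n$;
- the chosen functions $P_\lambda f$;
- the functions $e^{\lambda t}-e^{\lambda't}$, for distinct $\lambda,\lambda'\in\Lambda_1$.

These are finitely many nonzero entire functions, so $E$ is locally finite. Statements (a) and (b) hold outside $E$.

For $t\notin E$, the function $z\mapsto e^{tz}$ is injective on $\Lambda_1$ and has nonzero derivative. By Hermite interpolation, $L|_{\mathcal H_1}$ is a polynomial in $K^t|_{\mathcal H_1}$. This proves (c). ∎

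We call the elements of $E$ *exceptional*.

**Corollary 1 (One-step termination).** *If $\mathcal G\cap\mathcal F$ is flow-invariant, then $\mathcal S_1(t)=\mathcal V_{\max}$ for every non-exceptional $t$.*

*Proof.* We have $\mathcal V_{\max}\subseteq\mathcal S_1(t)\subseteq\mathcal G\cap\mathcal F=\mathcal V_{\max}$. ∎

For example, if no nonconstant element of $\mathcal G$ has a finite mode decomposition, then at non-exceptional intervals every exact filtered level contains only constants.

### 3.2 The First Level

To bound $\mathcal H_1$ in terms of $n$, we show that the dominant coefficient of a curve has a small orbit.

**Lemma 1 (Dominant coefficients).** *Let $L$ be an endomorphism of a finite-dimensional complex space, and let $\mathcal U$ be a subspace of dimension at most $p$. Suppose a nonzero exponential polynomial $f$ satisfies*
$$
f(t)\in\mathcal U,\qquad e^{tL}f(t)\in\mathcal U\qquad(t\in\mathbb C).\tag{2}
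$$
*Then some nonzero $g\in\mathcal U$ lies in an $L$-invariant space of dimension at most $p$.*

*Proof.* Choose $\omega\in\mathbb C\setminus\{0\}$ such that the numbers $\operatorname{Re}(\alpha\omega)$ are distinct for the distinct exponents $\alpha$ of $f$. Let $\alpha$ maximize this quantity, and let $t^ke^{\alpha t}g$ be the nonzero term of highest degree with this exponent. Along the ray $t=\rho\omega$, $\rho\to+\infty$,
$$
t^{-k}e^{-\alpha t}f(t+s)\longrightarrow e^{\alpha s}g\qquad\text{for each }s\in\mathbb C.\tag{3}
$$
Taking $s=0$ shows that $g\in\mathcal U$. By (2),
$$
e^{sL}f(t+s)=e^{-tL}\,e^{(t+s)L}f(t+s)\in e^{-tL}\mathcal U .
$$
The space on the right does not depend on $s$. For any $s_0,\dots,s_p$, the $p+1$ vectors $e^{s_lL}f(t+s_l)$ are therefore linearly dependent.

Linear dependence is preserved by rescaling and by limits. By (3), the vectors $e^{s_lL}g$ are dependent as well. Hence the invariant space $\operatorname{span}\{e^{sL}g:s\in\mathbb C\}$ has dimension at most $p$. ∎

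**Theorem 2 (Sharp bound at the first level).** *Under Assumption 1, with $r=\dim\mathcal V_{\max}$,*
$$
|\Lambda_1|\le\dim\mathcal H_1\le r+\binom{n-r+1}{2}\le\frac{n(n+1)}2 .
$$
*For every $n$, there is an $n$-dimensional space of trigonometric polynomials for which the circle rotation $\theta\mapsto\theta+t$ has $|\Lambda_1|=n(n+1)/2$. For $n\ge2$, this space contains no eigenfunction of $L$.*

*Proof.* In the setting of Lemma 1, we claim that the values of all exponential polynomials satisfying (2) lie in one invariant space of dimension at most $\binom{p+1}2$. We use induction on $p$. The claim is trivial if all such curves vanish, which includes the case $p=0$.

Otherwise, Lemma 1 gives an invariant space $\mathcal Z$ with $\dim\mathcal Z\le p$ and $\mathcal Z\cap\mathcal U\neq\{0\}$. In the quotient by $\mathcal Z$, the image of $\mathcal U$ has dimension at most $p-1$, and the image of every curve still satisfies (2). The preimage of the space given by the induction hypothesis has dimension at most $p+\binom p2=\binom{p+1}2$. This proves the claim. Applying it to $\mathcal G_0/\mathcal V_{\max}\subseteq\mathcal V/\mathcal V_{\max}$ gives the upper bound.

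For sharpness, put
$$
\psi_k(\theta)=e^{i2^k\theta},\qquad w=\psi_1+\dots+\psi_n,\qquad \mathcal G=\operatorname{span}\{w\psi_1,\dots,w\psi_n\}.
$$
Then $f(t)=w\cdot e^{-tL}w$ is a $1$-curve, because $e^{tL}f(t)=(e^{tL}w)\cdot w$. Its value $f(0)=w^2$ contains every frequency $2^k+2^l$ with $k\le l$, and these $n(n+1)/2$ frequencies are distinct. For $n\ge2$, each nonzero element of $\mathcal G$ has different highest and lowest frequencies, so it is not an eigenfunction. ∎

### 3.3 Deeper Levels and Sum–Difference Exponents

Let $M_j(n)$ be the maximum of $|\Lambda_j|$ over all semigroups satisfying Assumption 1 and all dictionaries of dimension at most $n$. Theorem 2 says that $M_1(n)=n(n+1)/2$.

To describe $M_j$, regard a pair $(a,d)$ as the progression $a,a+d,\dots,a+jd$. Put $\pi_k(a,d):=a+kd$ and $\pi_\infty(a,d):=d$, and define
$$
D_j(n):=\max\bigl\{|\pi_\infty B| :\ B\subset\mathbb Z^2,\ \ |\pi_kB|\le n\text{ for }0\le k\le j\bigr\}.
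$$
For $j\ge1$ we have $D_j(n)\le n^2$, since two consecutive terms determine a progression.

The maximum is unchanged if $\mathbb Z$ is replaced by any nonzero torsion-free abelian group. Indeed, the coordinates of a finite set $B$ generate a copy of some $\mathbb Z^N$, and some homomorphism $\mathbb Z^N\to\mathbb Z$ is injective on $\pi_\infty B$. This homomorphism commutes with each $\pi_k$ and cannot enlarge its image.

**Theorem 3 (Eigenvalues and progressions).** *For all $j,n\ge1$,*
$$
(j+1)^{-(j+1)}D_j(n)\le M_j(n)\le D_j(n).
$$
*The lower bound already holds for trigonometric polynomial dictionaries under the circle rotation.*

*Proof.* *Upper bound.* For each $\lambda\in\Lambda_j$, choose a nonzero functional $\xi_\lambda$ on $\mathcal H_j$ with $\xi_\lambda L=\lambda\xi_\lambda$. Its kernel is a proper invariant subspace of $\mathcal H_j$, so $\xi_\lambda$ does not annihilate all $j$-curves. The $j$-curves form a complex vector space, which is not a finite union of proper subspaces. Hence a single $j$-curve $f$ satisfies
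$$
u_\lambda:=\xi_\lambda\circ f\not\equiv0\qquad\text{for all }\lambda\in\Lambda_j .
$$

For $0\le k\le j$, consider the space of scalar exponential polynomials
$$
\mathcal Y_k:=\bigl\{t\mapsto\xi(e^{ktL}f(t)):\ \xi\in\mathcal H_j^*\bigr\}.
$$
The curve $e^{ktL}f(t)$ stays in $\mathcal G\cap\mathcal H_j$, so $\dim\mathcal Y_k\le n$. Moreover, $\mathcal Y_k$ contains $e^{k\lambda t}u_\lambda(t)$ for every $\lambda\in\Lambda_j$.

Order $\mathbb C$ lexicographically, and let $a_\lambda$ be the largest exponent of $u_\lambda$. The largest exponent of $e^{k\lambda t}u_\lambda$ is then $a_\lambda+k\lambda$. Exponential polynomials with distinct largest exponents are linearly independent, so
$$
|\{a_\lambda+k\lambda:\lambda\in\Lambda_j\}|\le n\qquad(0\le k\le j).
$$
The set $B=\{(a_\lambda,\lambda):\lambda\in\Lambda_j\}\subset\mathbb C^2$ now shows that $|\Lambda_j|\le D_j(n)$.

*Lower bound.* Let $B\subset\mathbb Z^2$ attain $D_j(n)$, with one pair for each difference. Put $p=\lceil n/(j+1)\rceil$, and split each set $\pi_kB$ into $j+1$ parts of size at most $p$. By the pigeonhole principle, some $B'\subseteq B$ satisfies
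$$
|B'|\ge(j+1)^{-(j+1)}D_j(n),\qquad|\pi_kB'|\le p\quad(0\le k\le j).
$$
Let $\mathcal G$ be spanned by the functions
$$
g_{k,b}(\theta):=\sum_{\substack{(a,d)\in B'\\ a+kd=b}}e^{id\theta},\qquad 0\le k\le j,\quad b\in\pi_kB'.
$$
The sum $\sum_bg_{k,b}$ does not depend on $k$. Therefore $\dim\mathcal G\le1+(j+1)(p-1)\le n$.

Set $f(t):=\sum_{(a,d)\in B'}e^{iat}e^{id\theta}$. For $0\le k\le j$,
$$
e^{ktL}f(t)=\sum_{(a,d)\in B'}e^{i(a+kd)t}e^{id\theta}=\sum_{b\in\pi_kB'}e^{ibt}g_{k,b}\in\mathcal G .
$$
Thus $f$ is a $j$-curve. It has a nonzero component at each of the $|B'|$ distinct eigenvalues $id$. ∎

We now recall the standard exponents. For a finite set $R\subset(\mathbb Q\cup\{\infty\})\setminus\{-1\}$ with $|R|\ge2$, let $\mathrm{SD}(R)$ be the least $\beta$ such that
$$
|\{x-y:(x,y)\in B\}|\le\max_{r\in R}|\{x+ry:(x,y)\in B\}|^\beta
$$
for all finite $B\subset\mathbb Q^2$, where $x+\infty y$ means $y$. The *arithmetic Kakeya conjecture* asserts that $\inf_R\mathrm{SD}(R)=1$. It implies that Kakeya sets have full upper Minkowski dimension in every dimension [15]. We use three published estimates.

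- Lemm [14] and Katz–Tao [12] give $1.77898\le\mathrm{SD}(\{0,1,\infty\})\le11/6$.
- Katz and Tao [13] give $\inf_R\mathrm{SD}(R)\le1.67513\ldots$; see [16] for this formulation.
- Green and Ruzsa [15, Theorem 1.2] show that, for large fixed $k$, some set of at most $N^{1-c/\log\log k+o(1)}$ integers contains a $k$-term progression of each difference $1,\dots,N$. Here $c>0$ is absolute and $N\to\infty$.

**Corollary 2 (Growth exponents).** *For $j\ge1$, put $\beta_j:=\sup_{n\ge2}\log D_j(n)/\log n$.*

*(a) $M_j(n)\le n^{\beta_j}$ for all $n$, and $M_j(n)=n^{\beta_j+o(1)}$ as $n\to\infty$ with $j$ fixed.*

*(b) The sequence $\beta_j$ is nonincreasing, with*
$$
\beta_1=2,\qquad1.77898\le\beta_2\le\tfrac{11}6,\qquad\lim_{j\to\infty}\beta_j\le1.67513\ldots
$$
*For an absolute constant $c>0$ and all large $j$, we have $\beta_j\ge1+c/\log\log j$. In particular, every $\beta_j$ exceeds $1$.*

*(c) The arithmetic Kakeya conjecture holds if and only if, for every $\varepsilon>0$, there is a level $j$ such that*
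$$
|\Lambda_j|\le(\dim\mathcal G)^{1+\varepsilon}
$$
*for all dictionaries and all semigroups satisfying Assumption 1. It is equivalent to require this only for trigonometric polynomials under the circle rotation.*

*Proof.* Taking products of configurations, with coordinates in the group $\mathbb Z^2$, gives $D_j(nn')\ge D_j(n)D_j(n')$. Since $D_j$ is nondecreasing,
$$
D_j(n)\ge D_j(n_0)^{\lfloor\log n/\log n_0\rfloor}\qquad(n_0\ge2).
$$
Thus $\log D_j(n)/\log n\to\beta_j$, and (a) follows from Theorem 3. Monotonicity in $j$ is clear, and Theorem 2 gives $\beta_1=2$.

The substitution $x=a$, $y=a+2d$ gives $\beta_2=\mathrm{SD}(\{0,1,\infty\})$. More generally, put $a=x$ and $d=y-x$. Up to nonzero factors, the forms $x+ry$ with $r\ne-1$ are exactly the forms $a+sd$ with $s\in\mathbb Q$. Hence each $\beta_j$ equals some $\mathrm{SD}(R)$.

Conversely, any finite set of rationals $s$ lies in a progression $\{s_0+k/q:0\le k\le j\}$. Replacing $(a,d)$ by $(a+s_0d,d/q)$ shows that each $\mathrm{SD}(R)$ is at least some $\beta_j$. Therefore $\lim_j\beta_j=\inf_R\mathrm{SD}(R)$.

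Part (b) now follows from the three quoted estimates, the last with $k=j+1$. Part (c) follows from (a) and the final sentence of Theorem 3. ∎

Any better sum–difference estimate transfers directly. For instance, the preprint [17] slightly lowers the constant $11/6$.

**Remark 1 (Product dictionaries are not extremal).** The example in Theorem 2 has a natural extension. Put $\psi_k=e^{i(j+2)^k\theta}$ for $1\le k\le p$, let $w=\sum_k\psi_k$, and let $\mathcal G$ consist of $w$ times the forms of degree $j$ in the $\psi_k$. The $j$-curve $\prod_{k=0}^je^{-ktL}w$ gives $\binom{p+j}{j+1}$ eigenvalues from $\binom{p+j-1}{j}$ observables. This suggests the exponent $1+1/j$. Corollary 2 shows that this guess fails at $j=2$ and for all large $j$.

### 3.4 Exceptional Sampling Intervals

Delay dictionaries show that the exceptional set cannot be omitted. For unitary groups without point spectrum, they are also the extreme case.

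**Theorem 4 (Delay dictionaries are extremal).** *Let $(K^t)_{t\in\mathbb R}$ be a strongly continuous unitary group whose generator has no eigenvalues, such as the Koopman group of a weakly mixing flow on mean-zero $L^2(\mu)$. Every $n$-dimensional subspace $\mathcal G$ satisfies*
$$
\sum_{t>0}\dim\mathcal S_1(t)\le\frac{n(n-1)}2 .
$$
*Equality holds if and only if $\mathcal G=\operatorname{span}\{K^{\tau_1}g,\dots,K^{\tau_n}g\}$ for some $g\ne0$ and distinct real numbers $\tau_k$.*

*Proof.* The group algebra $\mathcal R=\mathbb C[\mathbb R]$ is an integral domain, and it acts through the finite sums $\sum_kc_kK^{t_k}$. If a nonzero element of $\mathcal R$ annihilates $f$, then the spectral measure of $f$ is supported on the zeros of $\sum_kc_ke^{it_k\omega}$. This set is countable and the measure has no atoms, so $f=0$.

The $\mathcal R$-module generated by $\mathcal G$ is therefore torsion-free and finitely generated. Passing to the field of fractions and clearing denominators embeds it in some $\mathcal R^N$.

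Regard elements of $\mathcal R^N$ as finitely supported functions on $\{1,\dots,N\}\times\mathbb R$, ordered lexicographically. For $f\ne0$, let $v(f)$ be the largest point of its support. Then $v(K^tf)=v(f)+t$, where the shift acts on the second coordinate. By Gaussian elimination, $v$ takes exactly $\dim\mathcal U$ values on the nonzero elements of any finite-dimensional space $\mathcal U$. With $A:=v(\mathcal G\setminus\{0\})$,
$$
v\bigl((\mathcal G\cap K^t\mathcal G)\setminus\{0\}\bigr)\subseteq A\cap(A+t).\tag{4}
$$
The sum $\sum_{t\ne0}|A\cap(A+t)|$ counts ordered pairs of distinct points of $A$ with the same first coordinate, so it is at most $n(n-1)$. The intersections at $t$ and $-t$ have equal dimension. This proves the bound.

Suppose equality holds. Then all points $a_1<\dots<a_n$ of $A$ have the same first coordinate, and (4) is an equality for every $t\ne0$. The element $g\in\mathcal G$ with $v(g)=a_1$ is unique up to a scalar. For $k>1$ and $t=a_1-a_k$, we have $a_1\in A\cap(A+t)$, so $g\in K^t\mathcal G$. Thus $K^{a_k-a_1}g\in\mathcal G$ for all $k$, and these vectors form a basis.

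Conversely, the translates of any $g\ne0$ are linearly independent. For a delay dictionary, $\dim\mathcal S_1(t)$ is therefore the number of pairs $(k,l)$ with $\tau_k-\tau_l=t$. Summing over $t>0$ gives $n(n-1)/2$. ∎

Delays with pairwise distinct positive differences give exactly $n(n-1)/2$ intervals with $\mathcal S_1(t)\ne\{0\}$.

## 4 Algorithm and Exact Recovery

An $n\times n$ Filtered EDMD matrix has at most $n$ eigenvalues, so in general it cannot display all of $\Lambda_j$. Short trajectories suffice to recover the whole set.

For observables defined pointwise, let $\mathcal E_mf:=(f(\mathbf x_1),\dots,f(\mathbf x_m))$. Put $\mathbf X_k:=\mathcal E_m(K^{kt}\mathbf g)\in\mathbb C^{n\times m}$.

**Algorithm 1 (Delay closure of a filtered level).**

*Input:* the matrices $\mathbf X_0,\mathbf X_1,\dots$ and a level $j\ge1$.

1. Apply [7, Algorithm 1] with exact ranks to $(\mathbf X_0,\mathbf X_1)$. It gives a matrix $\mathbf C$ such that $\operatorname{row}(\mathbf C\mathbf X_0)$ is the $j$th sampled intersection. If this space is zero, return the empty set.
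2. For $q=1,2,\dots$, form
$$
\mathbf Z_q=\begin{bmatrix}\mathbf C\mathbf X_0\\ \vdots\\ \mathbf C\mathbf X_{q-1}\end{bmatrix},\qquad
\mathbf Z_q'=\begin{bmatrix}\mathbf C\mathbf X_1\\ \vdots\\ \mathbf C\mathbf X_{q}\end{bmatrix}.
$$
3. At the first $q$ with $\operatorname{rank}\mathbf Z_{q+1}=\operatorname{rank}\mathbf Z_q$, return the nonzero eigenvalues of $\mathbf Z_q'\mathbf Z_q^\dagger$.

Steps 2 and 3 are a block form of Hankel DMD, whose exactness rests on the observables lying in a finite-dimensional invariant space [20]. At non-exceptional intervals, Step 1 guarantees this hypothesis even when the full dictionary violates it.

**Theorem 5 (Exact recovery).** *Under Assumption 1, suppose that $t$ is non-exceptional, the data are noiseless, and $\mathcal E_m$ is injective on each of $\mathcal G+K^t\mathcal G$ and $\mathcal H_1$. Then Algorithm 1 uses no $\mathbf X_k$ with $k>n(n+1)/2$, and it returns exactly $\{e^{\lambda t}:\lambda\in\Lambda_j\}$.*

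*Proof.* An injective sampling map commutes with intersections [7, Proposition 6], so the entries of $\mathbf C\mathbf g$ span $\mathcal S_j(t)$. If this space is zero, then $\Lambda_j$ is empty by Theorem 1(b).

Otherwise, put $\mathcal K_q:=\sum_{k=0}^{q-1}K^{kt}\mathcal S_j(t)\subseteq\mathcal H_1$. Then $\operatorname{rank}\mathbf Z_q=\dim\mathcal K_q$. These dimensions increase strictly until the algorithm stops, so it stops with $q\le\dim\mathcal H_1\le n(n+1)/2$.

At that point $\mathcal K_q$ is $K^t$-invariant. By Theorem 1(c), it is the smallest flow-invariant space containing $\mathcal S_j(t)$. By Theorem 1(b), the spectrum of $L$ on it is $\Lambda_j$.

Choose a basis $\mathbf h$ of $\mathcal K_q$, and write $K^t\mathbf h=\mathbf A\mathbf h$ and $\mathbf H=\mathcal E_m\mathbf h$. Then $\mathbf Z_q=\mathbf B\mathbf H$ and $\mathbf Z_q'=\mathbf B\mathbf A\mathbf H$, where $\mathbf B$ has full column rank and $\mathbf H$ has full row rank. Hence $\mathbf Z_q'\mathbf Z_q^\dagger=\mathbf B\mathbf A\mathbf B^\dagger$, whose nonzero eigenvalues are those of $\mathbf A$. ∎

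**Remark 2 (Sample size).** Suppose the flow and observables are real-analytic on a connected domain, and the initial states are drawn independently from a density. Then both injectivity conditions hold almost surely once $m\ge\max\{2n,\,n(n+1)/2\}$. Indeed, a nonzero analytic function vanishes only on a null set, so each new sample almost surely reduces the dimension of a nonzero kernel.

## 5 Examples

Both examples are exact calculations.

### 5.1 Harmonic oscillator: three eigenvalues from two observables

**Setup.** Take $\dot x_1=x_2$, $\dot x_2=-x_1$ and $\mathbf g=(x_1^2,x_1x_2)^\top$. Write $c=\cos t$ and $s=\sin t$, and assume $cs\ne0$.

**The chain.** The spaces $\mathcal G$ and $K^t\mathcal G$ consist of the quadratic forms divisible by $x_1$ and by $cx_1+sx_2$, respectively. Hence $\mathcal S_1(t)$ is spanned by
$$
h=x_1(cx_1+sx_2)=K^t\bigl[x_1(cx_1-sx_2)\bigr].
$$
An element of $\mathcal S_2(t)$ would have three non-proportional linear factors. So $\mathcal S_2(t)=\{0\}$, and SSD returns the zero space.

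**Spectral recovery.** In the basis $\mathbf g$, the coordinate-projected operator of [7] sends a coefficient vector $\mathbf a$ to $(ca_1-sa_2)(c,s)^\top$. Its eigenvalues are $0$ and $\cos2t$, and neither lies on the unit circle. On the other hand, with $z=x_1+ix_2$,
$$
h=\tfrac14\bigl(e^{-it}z^2+2c\,|z|^2+e^{it}\bar z^2\bigr).
$$
Thus $\Lambda_1=\{0,\pm2i\}$, which attains the bound of Theorem 2. With identifiable samples, Algorithm 1 returns $\{1,e^{\pm2it}\}$.

### 5.2 Polynomial nonlinear system: eigenvalues outside the core

**Setup.** The dictionary in [7, Section 5.2] consists of $15$ of the $19$ monomials spanning a flow-invariant space. Its invariant core is reported there to have dimension $9$.

**The chain.** For the exact flow and every $t>0$,
$$
\dim\mathcal S_1(t)\ge15+15-19=11 .
$$
The exact first level is therefore larger than that core, contrary to the one-step termination described in [7].

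**Spectral recovery.** The generator is triangular on the $19$ monomials. Its diagonal entries are distinct, because the linear rates $0.1(\log17,\log15,\log3,i\log2)$ are linearly independent over $\mathbb Q$. Hence the first level carries at least $11$ distinct eigenvalues. Algorithm 1 recovers all of them under the hypotheses of Theorem 5.

## 6 Conclusion and future work

For injective, weakly continuous Koopman semigroups and non-exceptional sampling intervals, one exact forward intersection certifies a finite mode decomposition. The first level can carry as many as $n(n+1)/2$ eigenvalues and no more. At deeper levels, the maximal count grows with the Katz–Tao exponents.

Several questions remain. First, our results do not cover intersections computed with a positive tolerance, such as the Van der Pol computation in [7], and we give no conditioning estimate for Algorithm 1. Second, the exact value of $M_j(n)$ for $j\ge2$ is open; determining even its exponent amounts to determining $\beta_j$. Finally, outside the setting of Theorem 4 we have shown only that the exceptional set is locally finite, and its arithmetic structure remains to be described.

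## Appendix A: Auxiliary Result

**Lemma 2 (Short-time intersections).** *Under Assumption 1, let $\mathcal U,\mathcal W\subseteq\mathcal X$ be finite-dimensional. There is $\delta>0$ such that, whenever $0<\tau<\delta$, $u\in\mathcal U$ and $K^\tau u\in\mathcal W$, we have $u\in\mathcal F$.*

*Proof.* *Step 1 (Passing to distributions).* Let $\mathcal D$ be the space of families of distributions on $(0,\infty)$ indexed by $\mathcal X'$. Identify $f\in\mathcal X$ with the family $(s\mapsto\ell(K^sf))_{\ell\in\mathcal X'}$. This embeds $\mathcal X$ in $\mathcal D$ and turns $K^\tau$ into the left shift, which we use to extend $K^\tau$ to $\mathcal D$. Let $\partial$ denote componentwise differentiation.

A *test functional* is a finite sum $\gamma(u)=\sum_\ell\langle u_\ell,\varphi_\ell\rangle$ with $\varphi_\ell\in C_c^\infty(0,\infty)$. The function
$$
\tau\mapsto\gamma(K^\tau u)=\sum_\ell\langle u_\ell,\varphi_\ell(\cdot-\tau)\rangle
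$$
is smooth, and its $k$th derivative at $0$ is $\gamma(\partial^ku)$. Test functionals form a vector space that separates points. Hence every linear functional on a finite-dimensional subspace of $\mathcal D$ is the restriction of one.

*Step 2 (A polynomial model).* Let $\mathcal N\subseteq\mathcal D$ be the $\mathbb C[z]$-module generated by $\mathcal U+\mathcal W$, with $z$ acting as $\partial$. By the structure theorem for finitely generated modules over $\mathbb C[z]$, its torsion submodule $\mathcal T$ is finite-dimensional, and there is a module homomorphism
$$
\Theta:\mathcal N\to\mathbb C[z]^N,\qquad\ker\Theta=\mathcal T .
$$
Each component of an element of $\mathcal T$ solves a constant-coefficient differential equation, so it is an exponential polynomial. By Taylor expansion, $K^\tau=e^{\tau\partial}$ on $\mathcal T$. Thus $\mathcal T$ is shift-invariant, and $\mathcal T\cap\mathcal X\subseteq\mathcal F$. It suffices to prove that $\Theta u=0$.

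*Step 3 (Taylor expansion).* Let $d\ge0$ bound the degrees in $\Theta(\mathcal U+\mathcal W)$, and consider the finite-dimensional space
$$
\mathcal N':=\mathcal T+\sum_{k=0}^{2d+1}\partial^k(\mathcal U+\mathcal W).
$$
By Step 1, there is a linear map $\Gamma:\mathcal D\to\Theta(\mathcal N')$ whose coordinates are test functionals and which agrees with $\Theta$ on $\mathcal N'$. For $u\in\mathcal U$, Taylor's theorem gives
$$
\Gamma K^\tau u=\sum_{k=0}^{2d+1}\frac{(\tau z)^k}{k!}\,\Theta u+R_\tau u,\tag{5}
$$
where $R_\tau$ is linear on $\mathcal U$ and $\|R_\tau\|=O(\tau^{2d+2})$ in any fixed norms.

If $u\in\mathcal U\cap\mathcal T$, then $K^\tau u\in\mathcal T$, so $R_\tau u=0$. Hence $R_\tau$ factors through $\Theta|_{\mathcal U}$, and
$$
\|R_\tau u\|\le C\tau^{2d+2}\|\Theta u\|\qquad(u\in\mathcal U,\ 0<\tau\le1).
$$

*Step 4 (Comparison of coefficients).* Suppose $K^\tau u\in\mathcal W$, and write $p=\Theta u=\sum_{k=0}^dp_kz^k$. The left side of (5) has degree at most $d$. For $l=d+1,\dots,2d+1$, take the coefficient of $z^l$ in (5) and multiply by $l!\,\tau^{-l}$. This gives
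$$
\sum_{k=0}^d l(l-1)\cdots(l-k+1)\,\tau^{-k}p_k=O(\tau\|p\|).
$$
The coefficient matrix is invertible, because it evaluates a basis of the polynomials of degree at most $d$ at $d+1$ distinct points. (This is the classical nondegeneracy of the Padé table of the exponential.) Therefore
$$
\|p_k\|\le\tau^{-k}\|p_k\|\le C'\tau\|p\|\qquad(0\le k\le d),
$$
with $C'$ independent of $u$ and $\tau$. For all sufficiently small $\tau$, this forces $p=0$. ∎
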